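# Transferable Edits in Diffusion Models Are Universal under Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free methods such as LOCO Edit modify an image by inverting it to a noise level, adding a fixed vector, and denoising. Because the vector is reused across images, each edit is a map of image space. We ask which maps arise when such edits are composed, and answer for the exact diffusion model of every data distribution. At one noise level, the edits form a commutative group of dimension $d$. On any interval of noise levels, they approximate every orientation-preserving diffeomorphism, subject to exactly two restrictions: orthogonal independent factors of the data are edited separately, and Gaussian factors can only be translated. If the data does not factor and $d\ge2$, one sequence of small edits sends any finite list of distinct images exactly to any other. For bounded data, two noise levels already give this interpolation. Under an explicit generic condition on cumulants, a single editing direction gives both approximation and interpolation.

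## 1 Introduction

A pretrained diffusion model can edit images without further training. In LOCO Edit, Chen et al. [CZG+24] extract a direction from the Jacobian of the posterior mean predictor (PMP), add it to the noisy image at one timestep, and resume DDIM sampling. They observe that these directions transfer across images and timesteps, and that directions at one timestep can be combined. Their explanation rests on the local linearity of the PMP and the low rank of its Jacobian.

This picture suggests a small set of sliders, whose combinations form a low-dimensional family of transformations. At a fixed timestep that is correct. However, the edits can be applied at several timesteps, an extension that Chen et al. propose for coarse-to-fine editing. To our knowledge, nobody has asked what the resulting family is. We determine it:

> ***Transferable edits from any interval of noise levels compose to approximate every deformation of image space, except that orthogonal independent factors stay separate and Gaussian factors are only translated.***

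**Contributions.**

- **A complete characterization.** Theorem 1 gives a necessary and sufficient condition for a diffeomorphism to be a limit of composite edits. It assumes nothing about the data distribution, not even finite moments.
- **Exact control of many images.** The same small edits can steer any finite set of images to prescribed targets. A single sampling pass already reaches an open set of outcomes (Theorem 2).
- **Few noise levels or few directions.** For bounded data that does not factor, two noise levels suffice for exact control (Theorem 3). Generically, so does one direction, such as a single pixel (Theorem 4).

The closest earlier universality theorems choose the vector fields, take them generic, or allow linear maps as controls. Here the data dictates the dynamics and only shifts are available. Appendix B gives a detailed comparison.

**Notations.** $\mathfrak X$ is the space of smooth vector fields on $\mathbb R^d$, with locally uniform convergence of all derivatives. The bracket is $[Y,Z]=(DZ)Y-(DY)Z$, and $Yb=\langle Y,\nabla b\rangle$ for a function $b$. We identify vectors with constant fields and write $\tau_v(x)=x+v$. Gaussian distributions may be degenerate.

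## 2 Preliminaries on Diffusion Models

**Forward process and PMP.** Let $X\sim\mu$ be a clean image in $\mathbb R^d$, and let $p_t$ be the density of $X_t=X+\sqrt t\,G$, where $G$ is an independent standard Gaussian. Put

$$\ell_t=\log p_t,\qquad H_t=\nabla^2\ell_t,\qquad f_t(x)=\mathbb E[X\mid X_t=x]=x+t\nabla\ell_t(x).$$

The PMP $f_t$ has Jacobian $J_t=I_d+tH_t=t^{-1}\operatorname{Cov}(X\mid X_t=x)$. This is positive definite unless $\mu$ lies in an affine hyperplane. The variables of [CZG+24] reduce to ours on dividing the noisy image by $\sqrt\alpha$ and setting $t=(1-\alpha)/\alpha$.

**DDIM and its inversion.** We use the exact PMP and the continuous-time limit of DDIM [SME21, SSK+21]:

$$\dot x=-\tfrac12\nabla\ell_t(x)=\frac{x-f_t(x)}{2t}.\tag{1}$$

Its flow $\Phi_{t\to s}$ is a diffeomorphism for all $s,t>0$ (Appendix C.1). Sampling stops at a fixed, arbitrarily small level $\varepsilon>0$, and points at that level are called images.

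**Independent factors.** We say that $\mu$ *splits* if, for some proper nonzero subspace $V$, the orthogonal projections of $X$ onto $V$ and $V^\perp$ are independent. Otherwise $\mu$ is *indecomposable*. Splitting repeatedly and collecting the Gaussian factors gives an orthogonal decomposition

$$\mathbb R^d=V_0\oplus V_1\oplus\dots\oplus V_m.\tag{2}$$

The components of $X$ are independent, the one in $V_0$ is Gaussian, and the others are indecomposable and non-Gaussian. We allow $V_0=0$ or $m=0$. Every Gaussian in dimension at least two splits.

## 3 Exploring Compositions of Transferable Edits

### 3.1 The Group of Composite Edits

The edit with noise level $t$ and shift $v$ is

$$T_{t,v}=\Phi_{t\to\varepsilon}\circ\tau_v\circ\Phi_{\varepsilon\to t}.$$

It is *transferable* in the sense that $v$ does not depend on the image being edited. Fix a nonempty bounded open interval $I\subset(\varepsilon,\infty)$, and let $\mathcal G_I$ be the set of finite compositions of edits with levels in $I$. Since $T_{t,v}\circ T_{t,w}=T_{t,v+w}$, this is a group, and the edits at one level form a copy of $\mathbb R^d$.

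When $J_t$ is invertible, allowing all shifts gives no more than LOCO Edit provides with an untruncated nullspace projection. Take one reference image, with Jacobian $J$ at level $t$, and mask the single coordinate $i$. The masked Jacobian has top right singular vector proportional to $Je_i$. The complementary Jacobian has nullspace $\mathbb RJ^{-1}e_i$. As $\langle Je_i,J^{-1}e_i\rangle=1$, the projected direction is a nonzero multiple of $J^{-1}e_i$. These $d$ directions form a basis, so they generate every $T_{t,v}$.

### 3.2 Key Intuitions

The family $\lambda\mapsto T_{s,\lambda v}$ is the flow of a vector field, which we call an *edit field*. After changing coordinates by $\Phi_{\varepsilon\to t}$, it is

$$Y_{s,v}=(D\Phi_{t\to s})^{-1}v=v+\tfrac{s-t}{2}H_tv+O((s-t)^2).\tag{3}$$

- **Commutators recover what local linearity neglects.** By (3), $[Y_{t,w},Y_{s,v}]=\frac{s-t}{2t}D^2f_t(w,v)+O((s-t)^2)$. This term may be small, but it accumulates under repetition.
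- **Non-Gaussian data supplies waves.** Combinations of translates of $H_tv$ isolate individual frequencies of $\ell_t$. Brackets with these waves act as projections and as multiplications by nonconstant functions.
- **The heat equation removes the remaining obstacles.** The edits could still preserve a family of parallel planes, or a period. Neither is possible for indecomposable non-Gaussian data.

## 4 Characterization of Composite Edits

**Theorem 1.** *Let $\mu$ be any probability measure on $\mathbb R^d$, decomposed as in (2). A smooth diffeomorphism $F$ of $\mathbb R^d$ is a locally uniform limit of elements of $\mathcal G_I$ if and only if*

$$F(x_0,x_1,\dots,x_m)=\big(x_0+a,\;F_1(x_1),\dots,F_m(x_m)\big),$$

*where $a\in V_0$ and each $F_j$ is an orientation-preserving diffeomorphism of $V_j$.*

On finitely many images the control is exact, and the images need not leave a prescribed region.

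**Theorem 2.** *Let $d\ge2$ and let $\mu$ be indecomposable. Let $\delta>0$, and let $x^1,\dots,x^N$ be distinct points of a connected open set $O\subset\mathbb R^d$.*

1. *For any distinct $y^1,\dots,y^N\in O$, some composition of edits with levels in $I$ and shifts of norm below $\delta$ sends every $x^i$ to $y^i$. After each edit, all $N$ images lie in $O$.*
2. *There are levels $t_1>\dots>t_{Nd}$ in $I$ and unit vectors $v_1,\dots,v_{Nd}$ such that the tuples*
$$\big(T_{t_{Nd},\lambda_{Nd}v_{Nd}}\circ\dots\circ T_{t_1,\lambda_1v_1}(x^i)\big)_{i\le N},\qquad |\lambda_j|<\delta,$$
*cover a nonempty open subset of $(\mathbb R^d)^N$.*

The next two results restrict the available edits.

**Theorem 3.** *Let $d\ge2$, and let $\mu$ be indecomposable with bounded support. For each $t>\varepsilon$ there is a set $D_t$, with no accumulation point in $(0,\infty)$, such that for every $s>\varepsilon$ outside $D_t$, Theorem 2(1) holds using only the levels $s$ and $t$. The set $D_t$ does not depend on $N$, $O$, $\delta$ or the images.*

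For bounded data, write $\bar X=X-\mathbb EX$ and $\Sigma=\operatorname{Cov}X$. Contracting the third and fourth cumulants with a vector $v$ gives

$$A_v=\mathbb E[\langle v,\bar X\rangle\bar X\bar X^\top],\qquad B_v=\mathbb E[\langle v,\bar X\rangle^2\bar X\bar X^\top]-(v^\top\Sigma v)\Sigma-2\Sigma vv^\top\Sigma.$$

**Theorem 4.** *Let $d\ge2$ and let $\mu$ have bounded support. Suppose that:*

- *the eigenvalue differences $\alpha_i-\alpha_j$ of $A_v$, over ordered pairs $i\ne j$, are distinct;*
- *in an orthonormal eigenbasis of $A_v$, the nonzero off-diagonal entries of $B_v$ define a connected graph on $\{1,\dots,d\}$;*
- *$\operatorname{tr}B_v\ne0$.*

*Then compositions of the edits $T_{t,\lambda v}$, with $t\in I$ and $\lambda\in\mathbb R$, approximate every orientation-preserving diffeomorphism locally uniformly. Both parts of Theorem 2 hold with all shifts parallel to $v$.*

The proofs are in Appendix C. We note four consequences.

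- **Low numerical rank does not limit composite edits.** The answer in Theorem 1 depends only on (2). It is the same for every interval $I$, however concentrated the spectrum of $J_t$ is there.
- **Finite tests cannot certify transfer.** Under Theorem 2, a composite of transferable edits can fix any finite test set exactly and send one further image to any target outside that set.
- **One pass gives local, but not global, control.** The composition in Theorem 2(2) uses one inversion and one sampling pass. Its $Nd$ scalar strengths are the fewest that can cover an open set. However, $J_t\succeq0$ and (1) show that $|x-x'|/\sqrt t$ cannot decrease during sampling, and common shifts preserve it. So one pass cannot bring two given images arbitrarily close.
- **One pixel generically suffices.** For fixed $v\neq0$, contraction maps pairs of symmetric tensors of orders three and four onto all pairs of symmetric matrices. The conditions of Theorem 4 therefore hold whenever the cumulants avoid a proper algebraic subset.

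## 5 Examples

**Gaussian data.** For covariance $\Sigma$, the edit $T_{t,v}$ adds the same pattern $(\Sigma+\varepsilon I_d)^{1/2}(\Sigma+tI_d)^{-1/2}v$ to every image. Composition adds nothing new.

**Mixtures of low-rank Gaussians.** The model of [CZG+24] mixes standard Gaussians on $K$ mutually orthogonal nonzero subspaces, with sum $V$. For $K\ge2$ it is non-Gaussian and indecomposable on $V$.

Indeed, a splitting would write the support as $S+S'$ with $S\perp S'$, where both sets contain $0$ and a nonzero point. For nonzero $a\in S$ and $b\in S'$, the points $a,b,a+b$ all lie in the support. This forces $a$ and $b$ into the same component subspace. The whole support would then lie in one component, a contradiction.

So one component yields only translations, while two yield every orientation-preserving diffeomorphism of the semantic subspace $V$ in the limit.

**Two Gaussians with a common covariance.** Let $\mu=\frac12N(u,C)+\frac12N(-u,C)$ with $u\ne0$, and let $V=\operatorname{span}\{u,Cu,C^2u,\dots\}$. Then $V^\perp$ is a Gaussian factor. In any splitting of $V$, the fourth cumulant $-2u^{\otimes4}$ forces $u$ into one part. The covariance $C+uu^\top$ then makes that part $C$-invariant, so it equals $V$.

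Thus edits are universal on $V$, which is generically all of $\mathbb R^d$. This holds although, at each noise level, the PMP is nonlinear in only one direction.

**Finite training sets.** An empirical distribution on at least two points is indecomposable on its affine hull whenever no four of the points form a rectangle. Composite edits are then universal on that hull.

## 6 Conclusion

We characterized the diffeomorphisms that transferable edits can approximate in an exact diffusion model. The finite-dimensional slider picture holds at one noise level, and across an interval of levels it holds only for Gaussian data. Apart from Gaussian factors, orthogonal independence is the only structure that constrains composite edits.

## A Future Direction

Our results concern the exact PMP and continuous-time sampling. Except in Theorem 2(2), we do not bound the number of edits, which may be very large. A bound in terms of the distance from Gaussian or product structure would show how long the slider picture remains accurate in practice. We also leave open whether Theorem 3 holds for every pair of distinct levels.

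## B Discussion on Related Works

**Editing directions in diffusion models.** Semantic directions have been found in network features [KJU23, PKC+23] and in the PMP Jacobian [CZG+24]. The theory in [CZG+24] concerns rank, linearization error and singular vectors at one level. Wang, Belkin and Wang [WBW26] analyze how a steering direction varies with noise in a Gaussian class model. These analyses concern individual directions, whereas we study the group they generate.

**Universality of controlled flows.** Cuchiero, Larsson and Teichmann [CLT20] and Agrachev and Sarychev [AS20] prove interpolation or approximation for constructed or generic vector fields. Cheng et al. [CLLS23] and Duan and Cai [DC23] treat families that contain the affine fields or are invariant under classes of affine changes. Agrachev and Kazandjian [AK] use constant controls with a divergence-free drift on a torus, mainly in dimensions two and three. Theorem 1 uses no linear controls and no genericity, holds in every dimension, and identifies all exceptional distributions.

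**Techniques.** The passage from Lie density to controllability (Lemma 6) is standard; see [AS20]. Fourier analysis in a shift parameter appears in [CLLS23], brackets of trigonometric gradient fields in [BP24], and generation of polynomial fields in [CLT20]. Step 1 of Lemma 2 includes the classical argument behind Marcinkiewicz's theorem, and identity (6) is a Casimir computation for $\mathfrak{sl}_2$. The main new step is to show that the edit fields of every indecomposable non-Gaussian distribution generate a dense Lie algebra, which rests on the rigidity Lemmas 3 and 4.

## C Proofs in Section 4

### C.1 Basic Tools

**Regularity.** Choose $R$ with $\mu(|y|\le R)\ge\frac12$. Then

$$\tfrac12e^{-(|x|+R)^2/2t}\le (2\pi t)^{d/2}p_t(x)\le1,$$

so $\ell_t$ has at most quadratic growth. Jensen's inequality for the posterior gives

$$e^{|f_t(x)-x|^2/2t}\le\big((2\pi t)^{d/2}p_t(x)\big)^{-1}.$$

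Hence the drift in (1) has linear growth, locally uniformly in $t$. It is also real-analytic in $(t,x)$. So $\Phi_{t\to s}$ is a global diffeomorphism, analytic in $(s,x)$.

The heat equation and (1) give

$$\partial_s\nabla\ell=\tfrac12\Delta\nabla\ell+H\nabla\ell,\qquad \partial_sH=H^2+\tfrac12\Delta H+\sum_i\partial_i\ell\,\partial_iH,\tag{4}$$

$$\partial_sD\Phi_{t\to s}=-\tfrac12H_s(\Phi_{t\to s})\,D\Phi_{t\to s}.\tag{5}$$

If $H_s$ is constant for one $s$, then $\mu$ is Gaussian. If, for one $s$, all $H_s(x)$ preserve a common proper nonzero subspace, then $\mu$ splits. Both statements are immediate for $p_s$, and pass to $\mu$ on dividing characteristic functions by $e^{-s|\theta|^2/2}$.

**Classical results.** We use the following.

- **Nachbin [Nac49].** A subalgebra of $C^\infty(\mathbb R^d)$ is dense if it contains the constants, separates points, and has gradients spanning $\mathbb R^d$ at every point.
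- **Rashevskii–Chow [AS04].** If smooth fields and their iterated brackets span every tangent space of a connected manifold, any two points are joined by finitely many forward or backward integral curves of the fields.
- **Isotopy [Mil65, §6].** Every orientation-preserving diffeomorphism of $\mathbb R^d$ is smoothly isotopic to the identity.
- **Polynomial fields (Pieri's rule [FH91]).** Let $Q_k$ denote the homogeneous polynomial fields of degree $k$. For $d,k\ge2$, exactly two proper nonzero subspaces of $Q_k$ are invariant under brackets with $Q_1$: the divergence-free fields and the radial fields $h(x)x$.

The span $[Q_2,Q_k]$ is invariant under $Q_1$. It contains $[x_1^2e_1,x_1^ke_2]=kx_1^{k+1}e_2$, which is not radial, and $[x_1^ke_2,x_2^2e_2]=2x_1^kx_2e_2$, which is not divergence-free. Thus

$$[Q_2,Q_k]=Q_{k+1}\qquad(d,k\ge2).\tag{P}$$

**Lemma 1.** *Let $Z_\theta(x)$ be jointly analytic, with $\theta$ in a connected open set. If a closed subspace of $\mathfrak X$ contains the $\theta$-derivatives of all orders $\ge0$ at one parameter, it contains them at every parameter. In particular, a closed Lie algebra generated by analytic fields, including all constants, is translation invariant.*

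*Proof.* A continuous functional $\phi$ on $\mathfrak X$ is a compactly supported distribution, so $\phi(Z_\theta)$ is analytic in $\theta$. If $\phi$ annihilates the subspace, this function vanishes identically. Apply Hahn–Banach. For the last claim, take $Z_\theta=Y(\cdot+\theta)$ with $Y$ an iterated bracket of generators, and use $[v,Y]=\partial_vY$. ∎

### C.2 A Density Criterion

For a Lie algebra $\mathfrak g\subset\mathfrak X$, call a subspace $W$ *invariant* if $DY(x)W\subset W$ for all $Y\in\mathfrak g$ and all $x$. Call $a\ne0$ a *period* if $Y(\cdot+a)=Y$ for all $Y\in\mathfrak g$.

**Lemma 2.** *Let $\mu$ be non-Gaussian and fix $t>0$. Let $\mathfrak g$ be a closed, translation-invariant Lie algebra containing $v$ and $H_tv$ for every $v\in\mathbb R^d$. If $\mathfrak g$ has no period and no proper nonzero invariant subspace, then $\mathfrak g=\mathfrak X$.*

*Proof.* Write $\chi_\xi(x)=e^{i\langle\xi,x\rangle}$. A subscript $\mathbb C$ denotes complexification.

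**Step 1: waves.** Let $S=\operatorname{supp}\widehat{\ell_t}\setminus\{0\}$, viewing $\ell_t$ as a tempered distribution. We claim that $S$ is unbounded.

Otherwise, by Paley–Wiener–Schwartz, $\ell_t$ extends to an entire function with $e^{\ell_t}=p_t$ on $\mathbb C^d$. Since $|p_t(x+iy)|\le(2\pi t)^{-d/2}e^{|y|^2/2t}$, we get $\operatorname{Re}\ell_t(z)\le C+|z|^2/2t$. The Borel–Carathéodory inequality on complex lines through $0$ makes $\ell_t$ a polynomial of degree at most two. Then $\mu$ is Gaussian, a contradiction.

Now let $\phi$ be a continuous functional annihilating $\mathfrak g_{\mathbb C}$. The operator sending $u$ to $a\mapsto\phi(\nabla\partial_vu(\cdot+a))$ is convolution with a compactly supported distribution, and it kills $\ell_t$. Its symbol $-\langle v,\xi\rangle\phi(\chi_\xi\xi)$ therefore vanishes on $S$, for every $v$. By Hahn–Banach,

$$\chi_\xi\,\xi\in\mathfrak g_{\mathbb C}\qquad(\xi\in S).$$

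**Step 2: projections.** For $\xi\in S$, put $\alpha=|\xi|$, $e=\xi/\alpha$, $P=P_\xi=ee^\top$, $r=\langle e,x\rangle$ and $\partial=\partial_e$. For a function $g(r)$, bracketing with $ge$ is the operator $g\partial-g'P$ on $\mathfrak X$. Its square is

$$g^2\partial^2+gg'(I_d-2P)\partial+(g'^2-gg'')P.$$

Summing over $g=\cos\alpha r$ and $g=\sin\alpha r$ gives

$$\operatorname{ad}_{\cos(\alpha r)e}^2+\operatorname{ad}_{\sin(\alpha r)e}^2-\operatorname{ad}_e^2=2\alpha^2P.\tag{6}$$

Hence $P_\xi\mathfrak g\subset\mathfrak g$ for every $\xi\in S$.

**Step 3: a nonconstant multiplier.** Since $|S|>2d$, there are $\xi,\eta\in S$ with $\eta\ne\pm\xi$ and $\langle\xi,\eta\rangle\ne0$. Keep the notation of Step 2 for this $\xi$, and set

$$\mathcal F=\{h\in C^\infty:he\in\mathfrak g\},\qquad \mathcal B=\{b\in C^\infty:b\mathcal F\subset\mathcal F\}.$$

Then $\mathcal B$ is a closed, translation-invariant algebra containing the constants. Since $1\in\mathcal F$, we have $\mathcal B\subset\mathcal F$.

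Suppose first that $n=\eta-P\eta\ne0$. For $h\in\mathcal F$, the field $(I_d-P)P_\eta(he)$ equals $|\eta|^{-2}\langle\eta,e\rangle hn$, so $hn\in\mathfrak g$. Therefore $\mathfrak g_{\mathbb C}$ contains

$$P[hn,\chi_\eta\eta]=i|n|^2\langle\eta,e\rangle\,\chi_\eta he.$$

It follows that $\cos\langle\eta,x\rangle\in\mathcal B$.

Otherwise $\eta=\beta e$ with $\beta\notin\{0,\pm\alpha\}$. Bracketing $he$ with $\chi_{\omega e}e$ acts on $h$ by $L_\omega=\chi_{\omega e}(\partial-i\omega)$. Put $\gamma=\alpha+\beta\ne0$. As $L_\alpha\chi_{\beta e}=i(\beta-\alpha)\chi_{\gamma e}$, all of $L_\alpha,L_\beta,L_\gamma$ and $\partial$ preserve $\mathcal F_{\mathbb C}$. Expanding gives

$$L_\gamma(\partial+i\beta)-L_\alpha L_\beta=2\alpha\beta\,\chi_{\gamma e}.$$

So $\cos\gamma r\in\mathcal B$. In both cases $\mathcal B$ contains a nonconstant function.

**Step 4: all multipliers.** For $Y\in\mathfrak g$, $b\in\mathcal B$ and $h\in\mathcal F$,

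$$(Yb)he=P[Y,bhe]-bP[Y,he]\in\mathfrak g.$$

Thus $Yb\in\mathcal B$.

By translation invariance, $W=\{w:\partial_wb(x)=0\text{ for all }b\in\mathcal B\}$ does not depend on $x$. For $w\in W$ we have $0=\partial_w(Yb)=\langle(DY)w,\nabla b\rangle$, so $W$ is invariant. It is proper by Step 3, hence zero. So the gradients of $\mathcal B$ span $\mathbb R^d$ everywhere.

If $\mathcal B$ fails to separate two points differing by $a\ne0$, translation invariance makes every $b\in\mathcal B$ periodic under $a$. Applying this to $Yb$ gives $\langle Y(x+a)-Y(x),\nabla b(x)\rangle=0$. Then $a$ is a period of $\mathfrak g$, which is excluded. Nachbin's theorem now yields $\mathcal B=\mathcal F=C^\infty$.

**Step 5: all directions.** Let $\mathfrak m=\{Z:hZ\in\mathfrak g\text{ for all }h\in C^\infty\}$, which contains $e$. It is translation invariant, so $W'=\{Z(x):Z\in\mathfrak m\}$ does not depend on $x$. It is an ideal of $\mathfrak g$, because $h[Y,Z]=[Y,hZ]-(Yh)Z$.

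Hence $(DY)Z=(DZ)Y-[Y,Z]$ takes values in $W'$ for $Y\in\mathfrak g$ and $Z\in\mathfrak m$. So $W'$ is invariant and equals $\mathbb R^d$. A partition of unity puts every compactly supported field in $\mathfrak m\subset\mathfrak g$, and these fields are dense. ∎

### C.3 Rigidity of the Sampler

In this subsection $\mu$ is indecomposable and non-Gaussian, and $t\in I$ is fixed.

**Lemma 3.** *There is no proper nonzero subspace $W$ such that $W_s=D\Phi_{t\to s}(x)W$ is independent of $x$ for every $s\in I$.*

*Proof.* Suppose $W$ exists. Put

$$\bar x_s=\Phi_{t\to s}(0),\qquad \bar H=H_s(\bar x_s),\qquad E(x)=H_s(x)-\bar H,\qquad \mathcal E=\operatorname{span}_xE(x).$$

We suppress $s$ and use dots for $s$-derivatives. The space $\mathcal E$ contains all spatial derivatives of $H_s$ of positive order. So (4) gives

$$\partial_sH_s(x)\in H_s(x)^2+\mathcal E,\qquad \dot{\bar H}\in\bar H^2+\mathcal E.\tag{7}$$

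By (5), $W_s$ is spanned by solutions of $\dot w=-\frac12\bar Hw$, and $W_s^\perp$ by solutions of $\dot y=\frac12\bar Hy$. For such a $y$ and $w_0\in W$, differentiating $\langle y,D\Phi_{t\to s}(x)w_0\rangle=0$ shows that $\langle y,\mathcal EW_s\rangle=0$. The symmetric matrices in $\mathcal E$ therefore preserve both $W_s$ and $W_s^\perp$.

Let $(U,U')$ be these two spaces in either order. For some $c\in\{\pm\frac12\}$, the space $U'$ is spanned by solutions of $\dot y_0=c\bar Hy_0$, and $U$ by solutions of $\dot u=-c\bar Hu$. Define

$$\Gamma=\{y:\mathcal Ey\subset U'\},\qquad K_n=\sum_{j=0}^n\bar H^jU',\qquad K_{-1}=0.$$

We prove by induction that $K_n\subset\Gamma$ for all $s\in I$. The case $n=0$ was just shown.

Assume the claim for $n$, and put $y_j=\bar H^jy_0$. By (7), $\dot y_{j+1}\in y_{j+2}+\mathcal Ey_j+\bar H\dot y_j$, and $\mathcal Ey_j\subset K_0$ for $j\le n$. Induction on $j$ gives

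$$\dot y_j\in(j+c)y_{j+1}+K_{j-1}\qquad(j\le n).$$

Differentiate $\langle y_n,E(x)u\rangle=0$ in $s$ at fixed $x$. By (7), $\dot E\in\bar HE+E\bar H+E^2+\mathcal E$. The terms from $E^2$, $\mathcal E$ and $K_{n-1}$ vanish, because $K_n\subset\Gamma$ and $Eu\in U$. What remains is

$$(n+1+c)\langle y_{n+1},E(x)u\rangle+(1-c)\langle y_n,E(x)\bar Hu\rangle=0.\tag{8}$$

Now use the symmetry of $D^3\ell_s$. For $a'\in U'$ and $a\in U$,

$$\partial_{a'}\langle y_{n+1},Eu\rangle=\partial_{y_{n+1}}\langle a',Eu\rangle=0,\qquad \partial_a\langle y_n,E\bar Hu\rangle=\partial_{\bar Hu}\langle y_n,Ea\rangle=0.$$

So the first term of (8) is constant along $U'$ and, by (8), also along $U$. It vanishes at $\bar x_s$, hence everywhere. Since $n+1+c\ne0$, we obtain $y_{n+1}\in\Gamma$, completing the induction.

The nonzero space $K=\bigcup_nK_n$ is preserved by $\bar H$, and $\mathcal EK\subset U'\subset K$. Thus every $H_s(x)$ preserves $K$. Indecomposability forces $K=\mathbb R^d$, so $\mathcal EU\subset U\cap U'=0$. This holds for both choices of $U$. Hence $\mathcal E=0$ and $\mu$ is Gaussian, a contradiction. ∎

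**Lemma 4.** *There is no $a\ne0$ with $D\Phi_{t\to s}(\cdot+a)=D\Phi_{t\to s}$ for every $s\in I$.*

*Proof.* Otherwise $\Phi_{t\to s}(x+a)=\Phi_{t\to s}(x)+a(s)$ for a smooth curve with $a(t)=a$. Put $k=\dot a$. By (1),

$$\nabla\ell_s(x+a(s))=\nabla\ell_s(x)-2k(s)\qquad\text{for all }x.$$

Differentiating in $s$ and using (4) gives $-2H_sk+H_sk=-2\dot k$. That is,

$$\dot k=\tfrac12H_s(x)k\qquad\text{for all }x.\tag{9}$$

If $k(t)=0$, then $p_t(\cdot+a)$ is a multiple of $p_t$. Integration shows that the multiple is one, which is impossible for an integrable positive function. So $k(t)\ne0$.

For $d=1$, (9) makes $H_t$ constant, a contradiction. For $d\ge2$, (5) and (9) give $D\Phi_{t\to s}(x)^\top k(s)=k(t)$. Hence $D\Phi_{t\to s}(x)$ maps $k(t)^\perp$ onto $k(s)^\perp$ for every $x$, contradicting Lemma 3. ∎

**Lemma 5.** *The edit fields with levels in $I$ generate a dense Lie subalgebra of $\mathfrak X$.*

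*Proof.* Density is unaffected by a diffeomorphic change of coordinates, so we use (3). The closed Lie algebra $\mathfrak g$ generated by the $Y_{s,v}$ contains $v$ and $H_tv$. It is translation invariant by Lemma 1 and has no period by Lemma 4.

Suppose $W$ is invariant, and write $M=D\Phi_{t\to s}$. For $w\in W$,

$$(DY_{s,v})w=-M^{-1}D^2\Phi_{t\to s}(w,M^{-1}v)\in W.$$

Since $v$ is arbitrary and second derivatives are symmetric, $(\partial_aM)W\subset MW$ for every $a$. The subspace $M(x)W$ therefore has zero derivative and is constant. By Lemma 3, $W$ is $0$ or $\mathbb R^d$. Lemma 2 now applies. ∎

### C.4 Proofs of Theorems 1 and 2

Say that a Lie algebra has *full finite rank* if $Y\mapsto(Y(x^1),\dots,Y(x^N))$ is onto for every finite tuple of distinct points. Every dense Lie algebra has this property.

**Lemma 6.** *Let a family of edit fields generate the Lie algebra $\mathfrak l$, and let their flows generate the group $\mathcal G$.*

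1. *If $\mathfrak l$ is dense, then $\mathcal G$ approximates every orientation-preserving diffeomorphism locally uniformly.*
2. *If $d\ge2$ and $\mathfrak l$ has full finite rank, then Theorem 2(1) holds for this family.*

*Proof.* (1) Let $\mathfrak s$ be the span of the pushforwards $g_*Y$, for $g\in\mathcal G$ and $Y$ in the family. Each $g_*Y$ is complete, with flow in $\mathcal G$. The closure of $\mathfrak s$ is $\mathcal G$-invariant. Differentiating along the edit flows shows that it is stable under brackets with the family. So it contains $\mathfrak l$, and $\mathfrak s$ is dense.

By isotopy, the target $F$ is the time-one map of a smooth time-dependent field $Z_r$. Given a compact set, choose a closed ball containing a unit neighborhood of its trajectories. On that ball, approximate $Z_r$ uniformly by a field that is piecewise constant in $r$, with values in $\mathfrak s$. Grönwall's inequality, with the Lipschitz constant of $Z_r$ on the ball, shows that the new flow exists from the compact set and approximates $F$ there.

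On each time piece the new field is a finite sum of fields whose flows lie in $\mathcal G$. The Lie–Trotter product formula approximates its flow by elements of $\mathcal G$, uniformly on compact subsets of its domain. Composing the pieces proves (1).

(2) For $d\ge2$, the manifold of $N$-tuples of distinct points of $O$ is connected. Apply Rashevskii–Chow to the edit fields acting on all $N$ points at once. Then subdivide each integral curve until all shifts have norm below $\delta$. ∎

*Proof of Theorem 1.* The density $p_t$ factors along (2). So the flow and all edits act separately on the $V_j$. On $V_0$ the flow is affine, and the edits are exactly the translations. On the other factors they preserve orientation. These properties pass to any locally uniform limit that is a diffeomorphism, the last by invariance of degree. This proves necessity.

Conversely, shifts in $V_j$ act only on $V_j$, as the edits of the corresponding factor of $\mu$. For $j\ge1$, Lemmas 5 and 6 approximate $F_j$ using such shifts. Compose these approximations with the required translation of $V_0$. ∎

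*Proof of Theorem 2.* An indecomposable distribution with $d\ge2$ is non-Gaussian, so (1) follows from Lemmas 5 and 6.

For (2) we use Krener's argument [AS04]. Suppose that $k$ edits with decreasing levels have been chosen, and that their strengths, on some nonempty open subset of $(-\delta,\delta)^k$, parametrize an embedded $k$-dimensional manifold $M$ of tuples. Start with $k=0$.

If $k<Nd$, some edit field with a lower level in $I$ fails to be tangent to $M$ at some point. Otherwise all brackets of those fields would be tangent to $M$, contradicting Lemma 5 on the remaining subinterval. Append this edit. The enlarged parametrization has rank $k+1$ at that point when the new strength is zero, so it is an embedding nearby. Continue until $k=Nd$. ∎

### C.5 Proof of Theorem 3

For bounded data, put $\rho=t^{-1/2}$ and $y=\rho x$. Equation (1) becomes

$$\frac{dy}{d\rho}=m(\rho,y):=\frac{\mathbb E\big[Xe^{\rho\langle y,X\rangle-\rho^2|X|^2/2}\big]}{\mathbb E\big[e^{\rho\langle y,X\rangle-\rho^2|X|^2/2}\big]},\tag{10}$$

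where $m(\rho,y)=f_t(x)$. The function $m$ is bounded and analytic on $\mathbb R\times\mathbb R^d$. Under the hypotheses of Theorem 3, $\mu$ lies in no hyperplane, so $J_t\succ0$ at every level.

Fix $t$ and define $Z_{s,v}=(Y_{s,v}-v)/(s-t)$, extended analytically by $Z_{t,v}=\frac12H_tv$. Let $\mathfrak h_s$ be the closed Lie algebra generated by the constants and the $Z_{s,v}$. It is translation invariant by Lemma 1. For $s\ne t$, it is the closed Lie algebra of the edits at the two levels.

**Step 1: $\mathfrak h_t=\mathfrak X$.** Let $W$ be invariant, $w\in W$ and $u\perp W$. Then $D^3\ell_t(u,w,\cdot)=0$, so $\langle u,J_tw\rangle=\partial_w\langle u,f_t\rangle$ is constant. It is zero because $f_t$ is bounded. Indecomposability then makes $W$ trivial.

A period $a$ would make $f_t(\cdot+a)-f_t$ constant, hence zero by boundedness. This contradicts $J_t\succ0$. So Lemma 2 applies.

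**Step 2: arbitrary jets.** By Step 1, some finite list of iterated brackets of generators of $\mathfrak h_t$ has 2-jets at $0$ forming a basis of $Q_0\oplus Q_1\oplus Q_2$. Form the same brackets at parameter $s$. The determinant of their 2-jets is analytic in $s>0$ and nonzero at $t$. Let $D_t$ consist of its zeros together with $t$, and fix $s\notin D_t$.

Then $\mathfrak h_s$ realizes every 2-jet at $0$. Applying (P) to lowest-order terms shows that it realizes every finite jet at $0$. By translation, the same holds at every point.

**Step 3: no period.** A period $a$ would give $\Phi_{t\to s}(x+a)=\Phi_{t\to s}(x)+a'$ for a constant $a'$. By (10), $\Phi_{t\to s}(x)/\sqrt s-x/\sqrt t$ is bounded, so $a'/\sqrt s=a/\sqrt t$. But the PMP is strictly monotone, so the distance between distinct solutions of (10) strictly increases for $\rho>0$. This is a contradiction.

**Step 4: full finite rank.** Fix distinct $x^1,\dots,x^N$. Let $\mathcal D_i$ be the space of linear functionals on $\mathfrak X$ that depend on a finite jet at $x^i$. It is an $\mathfrak h_s$-module under $(Y\phi)(Z)=-\phi([Y,Z])$.

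Each $\mathcal D_i$ is irreducible. Its algebraic dual is the Lie algebra of formal vector fields at $x^i$, and by Step 2 the annihilator of a submodule is an ideal there. That Lie algebra is simple. Indeed, by differentiation a nonzero ideal contains a field with nonzero constant term. This field is $\partial_1$ in suitable formal coordinates, and bracketing with $\partial_1$ is onto.

The $\mathcal D_i$ are pairwise non-isomorphic. For $i\ne j$, Step 3, translation and subtraction of a constant provide $Y\in\mathfrak h_s$ with $Y(x^i)=0\ne Y(x^j)$. On $\mathcal D_i$, this $Y$ does not raise the order of a functional, so the iterates of any functional span a finite-dimensional space. On $\mathcal D_j$, it raises the order of every nonzero functional by one.

Every submodule of $\bigoplus_i\mathcal D_i$ is therefore a sum of some of the $\mathcal D_i$. The functionals that vanish on $\mathfrak h_s$ form a submodule. It contains no $\mathcal D_i$, because $\mathfrak h_s$ contains the constants. So it is zero.

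Thus $\mathfrak h_s$ has full finite rank, and so does its dense subalgebra generated by the edit fields. Lemma 6(2) completes the proof. ∎

### C.6 Proof of Theorem 4

Translating the data conjugates all edits by a translation, so assume $\mathbb EX=0$. Let $\Psi_\rho$ be the flow of (10) started at $\rho=0$. In the initial coordinate $z$, the edit field at level $\rho^{-2}$ is $\rho(D\Psi_\rho(z))^{-1}v$.

Let $\mathfrak g$ be the closed Lie algebra generated by these fields for $\rho^{-2}\in I$. By Lemma 1, it contains every Taylor coefficient of $(D\Psi_\rho)^{-1}v$ at $\rho=0$.

Write $\kappa_3,\kappa_4$ for the cumulant tensors of $X$. The matrix $D_ym$ is $\rho$ times the covariance of the tilted law in (10). Hence

$$D_ym=\rho\Sigma+\rho^2\kappa_3(y,\cdot,\cdot)+\tfrac{\rho^3}{2}\big(\kappa_4(y,y,\cdot,\cdot)+C\big)+O(\rho^4)$$

for a constant matrix $C$. Also $\Psi_\rho(z)=z+O(\rho^2)$. Solving $\partial_\rho(D\Psi_\rho)^{-1}=-(D\Psi_\rho)^{-1}D_ym(\rho,\Psi_\rho)$ gives

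$$(D\Psi_\rho)^{-1}v=v-\tfrac{\rho^2}{2}\Sigma v-\tfrac{\rho^3}{3}A_vz-\tfrac{\rho^4}{8}\big(q(z)+c\big)+O(\rho^5),$$

where $q(z)=\kappa_4(v,z,z,\cdot)$ and $c$ is a constant vector. So $\mathfrak g$ contains $v$, $A_vz$, $q+c$ and $[v,q+c]=2B_vz$.

Work in the eigenbasis of $A_v$. The off-diagonal matrix unit $E_{ij}$ is an eigenvector of $\operatorname{ad}A_v$ with eigenvalue $\alpha_i-\alpha_j$. These eigenvalues are distinct and nonzero. Polynomials in $\operatorname{ad}A_v$ applied to $B_v$ therefore isolate $E_{ij}$ and $E_{ji}$ for every edge of the graph.

Since the graph is connected, these matrix units generate $\mathfrak{sl}_d$. Since $\operatorname{tr}B_v\ne0$, we obtain $Q_1\subset\mathfrak g$. Brackets with $v\ne0$ then give $Q_0\subset\mathfrak g$, so $q\in\mathfrak g$.

The divergence of $q$ at $z=v$ is $2\operatorname{tr}B_v\ne0$. Moreover $q$ is a gradient field, whereas no nonzero field $\langle a,z\rangle z$ is a gradient when $d\ge2$. So $q$ lies in neither proper nonzero $Q_1$-invariant subspace of $Q_2$, and $Q_2\subset\mathfrak g$.

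By (P), $\mathfrak g$ contains all polynomial fields, so $\mathfrak g=\mathfrak X$. Lemma 6 gives approximation and Theorem 2(1). The argument applies to every subinterval of $I$, so the proof of Theorem 2(2) applies as well. ∎
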